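# Competing Prediction Algorithms with Private Data Can Need Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms that compete through prediction rarely train on the same data. In the game of Ben-Porat and Tennenholtz, each user chooses at random among the players who predict accurately for him, and one common sample of polynomial size suffices to learn an approximate equilibrium. We study this game when each player holds an independent sample and commits to a predictor from her class without seeing those of her rivals. The aim is a profile of learning algorithms that is an $\epsilon$-Nash equilibrium under every user distribution.

Given a public random seed, such a profile exists for any number of players whose classes are commonly known and have finite pseudo-dimension. For two players we determine the worst-case dependence of the sample size on $\epsilon$, up to a constant in the exponent. If the pseudo-dimensions are at most $d$ and the example domain is countable, $d\cdot2^{O(1/\epsilon)}$ examples per player suffice. Conversely, some such games with $d=O(1/\epsilon^2)$ require $2^{\Omega(1/\epsilon)}$ examples. The lower bound holds even for coarse correlated equilibria, with unlimited shared randomness and any fixed finite amount of communication.

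## 1 Introduction

A company that sells predictions earns the most from users whom its competitors fail to serve. Its best predictor therefore depends on the predictors of the others, and these are themselves learned from data. Ben-Porat and Tennenholtz [3, 4] modeled this interaction within PAC learning. A user is satisfied by any prediction within his tolerance, and he pays one of the players who satisfy him, chosen uniformly. They asked for prediction algorithms from which no player wishes to deviate, and showed that better responses on a sample of polynomial size lead to an approximate pure Nash equilibrium (PNE) for the population.

Their procedure gives all players the same sample. Competitors, however, usually keep their data to themselves. Suppose that each player draws her own examples from the common population, trains a predictor, and releases it. She must now respond to predictors trained on data she has never seen. Two questions arise:

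- Is there a profile of learning algorithms that is stable whatever the user distribution is?
- How much data does such a profile need?

We show that approximately stable profiles exist for all classes of finite pseudo-dimension, provided the players observe a common random seed. The amount of data, however, can be exponential in the inverse accuracy. With $m$ shared examples and two classes of pseudo-dimension $d$, the gain from deviating can be made $\tilde O(\sqrt{d/m})$ [3]. With $m$ private examples each, the optimal worst-case gain over countable domains is

$$\Theta(1/\log m)$$

for every $d$ between a constant multiple of $\log^2m$ and $\sqrt m$.

The lower bound does not come from any difficulty in estimating payoffs. Each player can estimate all of them from polynomially many examples, and can compute an approximate equilibrium by herself. The difficulty is that the two players must choose compatible ones. In our hard games, every constant-factor improvement in the precision of their coordination is worth a further $\Omega(\epsilon)$, over $\Omega(1/\epsilon)$ successive scales.

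**Related work.** The closest work is [3] and its extended version [4]. To illustrate that competition can obstruct learning, these papers exhibit an empirical equilibrium that fails to generalize when one player has infinite pseudo-dimension. Our obstruction has finite dimension and applies to all algorithms. Einav and Rosenfeld [10] study the classification version of the game with a given training set. Feng et al. [12] let competitors choose the bias and variance of their errors, and Ginart et al. [13] study predictors that acquire data from the users they win. Requiring algorithms to be in equilibrium in every environment follows the learning equilibrium of Brafman and Tennenholtz [7].

Agreement between independent runs of a learner is the subject of replicability [16]. Exact replicability is impossible even for thresholds [8]. Hopkins, Impagliazzo and Ye [15] obtain approximate replicability for VC classes with polynomially many examples, using predictors outside the class in the general agnostic case. Neither result settles our questions: a player must stay within her class, and an equilibrium may be mixed, so it need not involve agreement at all.

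Several ideas in our proofs have earlier sources. The first algorithm resembles level-$k$ reasoning [19]. The second uses a Markov chain of iterated posteriors, as in Samet [21]. The lower bound combines a beauty contest [18] with Crawford and Haller's model of coordination without a common language [9]. Its use of Ramsey's theorem is inspired by Alon et al. [1], and it relies on a finite form of the stability of Hilbert space [17].

**Our contribution.** First, we prove that approximate equilibria of learning algorithms exist for any number of players with finite pseudo-dimensions and a public seed (Theorem 1).

Second, we show that for two players on a countable domain, $d\cdot2^{O(1/\epsilon)}$ examples suffice (Theorem 2), and that $2^{\Omega(1/\epsilon)}$ can be necessary with $d=O(1/\epsilon^2)$ (Theorem 3). These matching bounds are the main result. They separate private from shared data exponentially.

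Finally, two short propositions explain the choice of solution concept. The seed cannot be removed, and the realized predictors cannot be required to form an approximate PNE.

## 2 Problem definition

We first fix notation and recall the tools we use. Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Game theory.** Player $i\in[N]$, where $N\ge2$, has strategy space $\mathcal H_i$ and payoff $\pi_i$. For a profile $\sigma$ of independent mixed strategies, her *regret* is

$$\operatorname{reg}_i(\sigma)=\sup_{h\in\mathcal H_i}\pi_i(h,\sigma_{-i})-\pi_i(\sigma).$$

An $\epsilon$-PNE is a pure profile in which all regrets are at most $\epsilon$. A *potential* is a function of the profile whose change under a unilateral deviation equals the change in the deviator's payoff. This identity extends to mixed strategies by taking expectations.

**Learning theory.** Let $\mathcal F$ be a binary class of VC dimension at most $v\ge1$, and let $w$ be a fixed $[0,1]$-valued function. Write $\mathbb E_S$ for the average over a sample $S$. Symmetrization, contraction and the Rademacher bound for VC classes [6] give

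$$\mathbb E_{S\sim D^m}\sup_{f\in\mathcal F}\big|\mathbb E_S[wf]-\mathbb E_D[wf]\big|\le C\sqrt{v/m}.\tag{1}$$

The products $f_1f_2$ of members of two such classes form a class of VC dimension $O(v)$ [5]. For binary classes, pseudo-dimension equals VC dimension. On uncountable domains we make the usual measurability assumptions.

### 2.1 Model

The underlying game is that of [3].

1. A user is a triple $z=(x,y,t)\in\mathcal Z$ of an instance, a label and a tolerance. Users are drawn from an unknown distribution $D$.
2. Player $i$ chooses a predictor from a class $\mathcal H_i$ of pseudo-dimension at most $d$, where $d\ge1$. All classes are known to all players.
3. Let $f_h(z)=1$ if $|h(x)-y|\le t$, and $f_h(z)=0$ otherwise. The class $\mathcal F_i=\{f_h:h\in\mathcal H_i\}$ has VC dimension at most $10d$ [3, Lemma 1].
4. With $n(z)=\sum_jf_{h_j}(z)$ and $0/0=0$, the payoff is $\pi_i^D(\mathbf h)=\mathbb E_D[f_{h_i}(z)/n(z)]$.

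The game has the potential

$$\Phi_D(\mathbf h)=\mathbb E_D\sum_{j=1}^{n(z)}\frac1j\in[0,1+\ln N].$$

For two players this is $\mathbb E_D[f_{h_1}+f_{h_2}-f_{h_1}f_{h_2}/2]\in[0,3/2]$.

We change the information available to the players. Player $i$ receives a sample $S_i\sim D^m$, and everyone observes a *seed* $r$ whose law does not depend on $D$. The samples and the seed are independent. A *learning algorithm* $A_i$ maps $(S_i,r)$ to a member of $\mathcal H_i$, possibly using private randomness.

Given $D$ and $r$, the outputs are independent, and so they define a mixed profile $\sigma^{D,r}$. Set

$$\operatorname{Reg}_i(A;D)=\mathbb E_r\operatorname{reg}_i^D(\sigma^{D,r}).$$

We call $A$ an **$\epsilon$-learning equilibrium** if $\operatorname{Reg}_i(A;D)\le\epsilon$ for every $i$ and every $D$. Equivalently, under no distribution can a player gain more than $\epsilon$ by replacing her algorithm. We count examples only, and impose no bound on running time.

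## 3 Meta algorithms and analysis

We give two constructions. The first is explicit and applies to any number of players. The second applies to two players and has the optimal exponent.

### 3.1 Responding to learning algorithms

A player cannot observe the predictors of her rivals, but she can run their algorithms on her own data.

**Lemma 1.** *Let $A$ be a seedless profile using at most $M$ examples per player, let $\sigma$ be its output law under $D$, and let $\lambda\in(0,1)$. There is a procedure $\mathrm{Respond}(A,\lambda)$ that uses at most $CN^2(NM+d)/\lambda^2$ examples and returns a player $i$ and a predictor $h\in\mathcal H_i$ such that, for every $D$,*

$$\mathbb E\big[\pi_i^D(h,\sigma_{-i})-\pi_i^D(\sigma)\big]\ge\max_j\operatorname{reg}^D_j(\sigma)-\lambda.$$

### 3.2 Existence of a learning equilibrium

Lemma 1 lets us run a better-response process on the algorithms themselves. The time at which this process is near equilibrium depends on $D$, so we stop it at a public random time.

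> **Algorithm 1: randomly stopped responses**
>
> 1. Set $K=\lceil16(1+\ln N)/\epsilon^2\rceil$. Let $A^0$ output a fixed profile.
> 2. Define $A_i^{t+1}$ recursively. With probability $\epsilon/8$, player $i$ runs $\mathrm{Respond}(A^t,\epsilon/4)$ on her own examples, and if it names her, she outputs its predictor. In all other cases she runs $A_i^t$ on fresh examples.
> 3. Draw the seed $r$ uniformly from $\{0,\dots,K-1\}$. Player $i$ runs $A_i^r$.

**Theorem 1.** *For every game with pseudo-dimensions at most $d$ and every $\epsilon\in(0,1)$, Algorithm 1 is an $\epsilon$-learning equilibrium. It uses $d\,(N/\epsilon)^{O(\log N/\epsilon^2)}$ examples per player and a seed with $O(\log N/\epsilon^2)$ values.*

### 3.3 The optimal exponent for two players

Suppose for the moment that $D$ is drawn from a known prior. Consider the Markov chain that draws a sample from its current distribution and moves to a distribution drawn from the resulting posterior. A player can take one step from the true $D$ using her sample, and can simulate further steps without data.

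If both players take $t$ steps, reversibility places them $2t$ steps apart. A deviator who knows $D$ is still $t$ steps from her rival. Her gain is thus bounded, up to estimation error, by the value of halving this distance. As the potential is bounded, one of $K$ successive halvings is worth only $O(1/K)$.

**Lemma 2.** *Let $N=2$, let $\mathcal Z$ be countable, and let $\mu$ be a finitely supported prior over distributions on $\mathcal Z$. For all integers $m,K\ge1$, some seedless profile $A$ with $m$ examples per player satisfies*

$$\mathbb E_{D\sim\mu}\big[\operatorname{Reg}_1(A;D)+\operatorname{Reg}_2(A;D)\big]\le\frac3K+C2^K\sqrt{d/m}.$$

A minimax argument replaces the prior by a public seed.

**Theorem 2.** *For every $\epsilon\in(0,1)$, every two-player game with a countable example domain and pseudo-dimensions at most $d$ has an $\epsilon$-learning equilibrium with $d\cdot2^{O(1/\epsilon)}$ examples per player.*

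## 4 Limits of learnability with private data

We prove the lower bound in a more permissive model. In a *protocol*, two players see their samples and an arbitrary seed, exchange at most $Q$ bits, and then output $h_1\in\mathcal H_1$ and $h_2\in\mathcal H_2$. The bound $Q$ is any finite number fixed before the samples are drawn. It may depend arbitrarily on the game and on $m$.

**Theorem 3.** *For every $m\ge2$ there is a two-player game with a countable example domain and binary classes of pseudo-dimension $O(\log^2m)$ with the following property. For every protocol with $m$ examples per player, there are a distribution $D$, a player $i$ and a fixed predictor $h^*\in\mathcal H_i$ such that*

$$\mathbb E\big[\pi_i^D(h^*,h_{-i})-\pi_i^D(h_1,h_2)\big]\ge\frac1{2100\ln(98m^2)}.$$

The deviation ignores the seed and the messages, so the bound applies even to coarse correlated equilibria. Taking $m=2^{\Theta(1/\epsilon)}$ gives games of dimension $O(1/\epsilon^2)$ that require $2^{\Omega(1/\epsilon)}$ private examples. By [3], $\tilde O(1/\epsilon^4)$ shared examples suffice in the same games.

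**Corollary 1.** *Suppose that $C\log^2m\le d\le\sqrt m$. Over two-player games with countable domains and pseudo-dimensions at most $d$, the worst-case optimal accuracy of a learning equilibrium with $m$ examples per player is $\Theta(1/\log m)$.*

We first prove the bound for players who must respect the symmetries of a finite game. We then construct classes that impose this restriction on every protocol.

### 4.1 Players without a common language

A *template* consists of a finite set $U$ of users, classes $F_1,F_2\subseteq\{0,1\}^U$, and a finite group $G$ acting on $U$. Both classes must be invariant under the action $(gf)(u)=f(g^{-1}u)$. Let $F_i^0$ be $F_i$ together with the zero function. A distribution $P$ on $U$ gives payoffs

$$\pi_i^P(f_1,f_2)=\mathbb E_P[f_i(1-f_{3-i}/2)].$$

A *blind rule* is a randomized map $\Psi:U^m\times U^m\to F_1^0\times F_2^0$ such that $\Psi(g_1\mathbf u,g_2\mathbf u')$ has the law of $(g_1,g_2)\Psi(\mathbf u,\mathbf u')$ for all $g_1,g_2\in G$. In words, relabeling one player's sample relabels her output and does nothing else.

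**Example 1.** Set $M=7m$, $\tau=1/(2M^2)$, $k=\ln(1/\tau)$ and $n=\lceil2048k\rceil$. Let $\Omega$ consist of the $n$-tuples of angles, modulo $2\pi$, that are multiples of $2\pi/M$. Define

$$x(\theta)=\frac{(\cos\theta_c,\sin\theta_c)_{c\in[n]}}{\sqrt n},\qquad \rho(\theta,\theta')=\frac{\|x(\theta)-x(\theta')\|^2}2,\qquad L(\rho)=\ln\frac{1+\rho}{\tau+\rho}.$$

A user is a pair $(T_1,T_2)$ of subsets of $\Omega$. Player $i$ chooses $\theta^i\in\Omega$, and satisfies him if $\theta^i\in T_i$. Each class has VC dimension at most $\log_2|\Omega|=O(\log^2m)$. The group $G$ is generated by translations, coordinate permutations and coordinate sign changes.

For $\varphi\in\Omega$, let $P_\varphi$ be the following mixture. The variables $\zeta_1,\zeta_2$ are independent and uniform on $[-1,1]$.

- With probability $1/4$ the user is *contested*. Draw $s>0$ with density $(e^{-s\tau}-e^{-s})/(ks)$, then $\omega\sim\mathcal N(0,sI_{2n})$, and a uniform angle $\beta$. Let $\xi(\theta)=\cos(\langle\omega,x(\theta)\rangle+\beta)$, a random Fourier feature [20]. Set $T_1=\{\theta:\zeta_1\le\xi(\theta)\}$ and $T_2=\{\theta:\zeta_2\le-\xi(\theta)\}$.
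- For each $i$, with probability $3/8$ the user is *captive* to player $i$. Draw a uniform coordinate $c$ and an angle $\beta$ with density $(1+\cos(\beta-\varphi_c))/(2\pi)$. Set $T_i=\{\theta:\zeta_i\le\cos(\theta_c-\beta)\}$ and $T_{3-i}=\emptyset$.

As verified in Appendix B, the payoffs are

$$\pi_i^{P_\varphi}(\theta^1,\theta^2)=\frac38+\frac{L(\rho(\theta^1,\theta^2))-6k\,\rho(\theta^i,\varphi)}{64k}.\tag{2}$$

Each player wants to be near $\varphi$, and receives a logarithmic reward for being near her rival. Under a blind rule, the players' errors are nearly orthogonal. A player would therefore get closer to her rival by moving to $\varphi$ itself.

**Lemma 3.** *In Example 1, let $P=P_0$, let $f_i^*$ be the strategy $\theta^i=0$, and let*

$$\Gamma(f_1,f_2)=\sum_{i=1}^2\big[\pi_i^P(f_i^*,f_{-i})-\pi_i^P(f_1,f_2)\big].$$

*Every blind rule, run on two independent samples from $P^m$, has $\mathbb E\,\Gamma\ge1/(1024k)$.*

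### 4.2 From blind rules to all protocols

Unrestricted players can avoid the difficulty in Example 1 by rounding their estimates of $\varphi$ to a common, randomly shifted grid. The next lemma rules out all such conventions, at a cost of two in the dimension. It replaces the template by many copies with scrambled labels.

**Lemma 4.** *For every template with VC dimensions at most $v$, there are a countable set $\mathcal X$ and classes $\mathcal H_1,\mathcal H_2\subseteq\{0,1\}^{\mathcal X}$ of VC dimension at most $v+2$ with the following property.*

*Let $P$ be a distribution on $U$, and let $\Gamma:F_1^0\times F_2^0\to\mathbb R$ have expectation at least $c$ under every blind rule run on two independent samples from $P^m$. For every protocol with $m$ examples per player and every $\eta>0$, there are injections $e_1,\dots,e_b:U\to\mathcal X$ such that:*

1. *For each $h\in\mathcal H_i$, the functions $h\circ e_j$ lie in $F_i^0$, and the nonzero ones coincide.*
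2. *For each $f\in F_i$, some $h\in\mathcal H_i$ has $h\circ e_j=f$ for all $j$.*
3. *Let $D$ be the law of the user $(e_j(u),1,\frac12)$, where $j$ is uniform and $u\sim P$. Under $D$, the protocol's outputs satisfy*
$$\mathbb E\,\frac1b\sum_{j=1}^b\Gamma(h_1\circ e_j,h_2\circ e_j)\ge c-\eta.$$

Here we identify $\mathcal X$ with a subset of $\mathbb R$ and take $\mathcal Z=\mathcal X\times\{0,1\}\times\{\frac12\}$. For the distribution in item 3,

$$\pi_i^D(h_1,h_2)=\frac1b\sum_{j=1}^b\pi_i^P(h_1\circ e_j,h_2\circ e_j).\tag{3}$$

Theorem 3 follows by applying Lemma 4 to Example 1.

### 4.3 The role of randomness

Our solution concept allows a public seed and mixed play. No sample size compensates for the loss of either. The first proposition adapts the continuity argument that shows replicability to require shared randomness [15, 16].

**Proposition 1.** *There is a two-player game with two predictors per player in which, for any sample size, an $\epsilon$-learning equilibrium whose seed takes $K$ values must have $\epsilon\ge1/(80K)$.*

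**Proposition 2.** *There is a two-player game with pseudo-dimensions at most $3$ in which every protocol, with any fixed sample size, fails under some distribution to output a $\frac1{40}$-PNE with probability at least $1/3$.*

## 5 Discussion

With a common sample, estimating payoffs is enough to learn an equilibrium. With private samples and a public seed, finite pseudo-dimension still guarantees learnability, but no longer guarantees a polynomial sample size.

Our lower bound is a worst-case statement. The hard classes are specially constructed, and their dimension grows with the desired accuracy. We do not know whether a fixed pair of classes can require superpolynomially many examples in $1/\epsilon$. The result on communication uses the infinite domain: a fixed number of bits cannot describe an arbitrary example. Players who may exchange their examples are back in the setting of [3].

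The proof of Theorem 2 uses the fact that two walks from a common starting point form a single walk. This has no direct analogue for three or more players, and the optimal exponent in that case remains open.

## A Omitted proofs from Section 3

**Proof of Lemma 1.** Let $a_i(z;\mathbf h)=1/(1+\sum_{j\ne i}f_{h_j}(z))$, and define

$$w_i(z)=\mathbb E_{\mathbf h\sim\sigma}\,a_i(z;\mathbf h),\qquad v_i(z)=\mathbb E_{\mathbf h\sim\sigma}\,f_{h_i}(z)a_i(z;\mathbf h).$$

The gain of player $i$ from deviating to $h$ is $\mathbb E_D[f_hw_i-v_i]$.

Run the entire profile $A$ independently $R$ times, using at most $RNM$ examples. Let $\hat w_i,\hat v_i$ be the corresponding averages over these runs. At each $z$, each has expected absolute error at most $1/(2\sqrt R)$. Draw a fresh sample $S$ of size $m_0$, and return a pair $(i,h)$ maximizing $\mathbb E_S[f_h\hat w_i-\hat v_i]$. A maximizer exists because there are finitely many binary patterns on $S$.

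Applying (1) conditionally on the runs gives, for each $i$,

$$\mathbb E\sup_{h\in\mathcal H_i}\big|\mathbb E_S[f_h\hat w_i-\hat v_i]-\mathbb E_D[f_hw_i-v_i]\big|\le R^{-1/2}+C\sqrt{d/m_0}.$$

The expected loss from maximizing the estimate is at most $2N$ times this bound. It is at most $\lambda$ for suitable $R=O(N^2/\lambda^2)$ and $m_0=O(N^2d/\lambda^2)$. ∎

**Proof of Theorem 1.** Fix $D$. Write $\eta=\epsilon/8$ and $\lambda=\epsilon/4$, and let $\sigma^t$ be the output law of $A^t$. Let $\beta_i$ be $\eta$ times the probability that $\mathrm{Respond}(A^t,\lambda)$ names $i$, and let $\nu_i$ be the conditional law of its predictor in that event. Then

$$\sigma_i^{t+1}=(1-\beta_i)\sigma_i^t+\beta_i\nu_i,\qquad\sum_i\beta_i=\eta.$$

Pass from $\sigma^t$ to $\sigma^{t+1}$ one player at a time. Updating player $i$ changes the potential by

$$\beta_i\big[\pi_i(\nu_i,\sigma'_{-i})-\pi_i(\sigma_i^t,\sigma'_{-i})\big],$$

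where the intermediate profile $\sigma'_{-i}$ is within total variation $\eta$ of $\sigma^t_{-i}$. The bracket is the expectation under $\sigma'_{-i}$ of a $[-1,1]$-valued function, so replacing $\sigma'_{-i}$ by $\sigma_{-i}^t$ changes it by at most $2\eta$. By Lemma 1,

$$\Phi_D(\sigma^{t+1})-\Phi_D(\sigma^t)\ge\eta\big(\max_i\operatorname{reg}_i(\sigma^t)-\lambda\big)-2\eta^2.$$

Summing over $t$ gives

$$\frac1K\sum_{t<K}\max_i\operatorname{reg}_i(\sigma^t)\le\frac{1+\ln N}{K\eta}+\lambda+2\eta\le\epsilon.$$

The sample sizes satisfy $M_0=0$ and $M_{t+1}\le M_t+CN^2(NM_t+d)/\epsilon^2$. Hence $M_K\le d(CN^3/\epsilon^2)^K$. ∎

**Proof of Lemma 2.** Define a Markov chain on the support of $\mu$: from $D$, draw $S\sim D^m$ and then $D'\sim\mu(\cdot\mid S)$. If $D\sim\mu$, then $D$ and $D'$ are independent and identically distributed given $S$. The chain is therefore reversible with stationary law $\mu$. Let $D_0,D_1,\dots$ be a stationary trajectory.

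*Step 1: The chain moves slowly.* Put $\Delta(D,D')=\sup_{\mathbf h}|\Phi_D(\mathbf h)-\Phi_{D'}(\mathbf h)|$, and identify a sample with its empirical distribution. Applying (1) to $\mathcal F_1$, $\mathcal F_2$ and their products gives $\mathbb E\Delta(D,S)\le\gamma$, where $\gamma=C\sqrt{d/m}$. The pair $(D',S)$ has the same law as $(D,S)$. By the triangle inequality,

$$\mathbb E\,\Delta(D_0,D_t)\le2\gamma t.\tag{4}$$

*Step 2: Choosing a scale.* Let

$$W(t)=\sup_{y_1,y_2}\mathbb E\,\Phi_{D_0}\big(y_1(D_0),y_2(D_t)\big),$$

where $y_i$ ranges over maps from the support of $\mu$ to $\mathcal H_i$. Since $0\le W\le3/2$, telescoping gives some $t\in\{1,2,4,\dots,2^{K-1}\}$ with

$$W(t)-W(2t)\le\frac3{2K}.$$

Fix maps $y_1,y_2$ whose value is within $\gamma$ of $W(2t)$.

*Step 3: The algorithms.* Player $i$ draws from $\mu(\cdot\mid S_i)$, simulates $t-1$ further steps to reach a distribution $D^{(i)}$, and outputs $y_i(D^{(i)})$. On samples of prior probability zero she acts arbitrarily.

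Given the true $D$, the two walks are independent. By reversibility, $(D^{(1)},D,D^{(2)})$ has the law of $(D_0,D_t,D_{2t})$. By (4), the expected potential of the play is

$$\mathbb E\,\Phi_{D_t}\big(y_1(D_0),y_2(D_{2t})\big)\ge W(2t)-\gamma-2\gamma t.$$

*Step 4: Deviations.* A deviation chosen with knowledge of the true distribution is a map $y$ applied to $D_t$. By stationarity and (4), respectively,

$$\mathbb E\,\Phi_{D_t}\big(y(D_t),y_2(D_{2t})\big)\le W(t),\qquad \mathbb E\,\Phi_{D_t}\big(y_1(D_0),y(D_t)\big)\le W(t)+2\gamma t.$$

Payoff differences equal potential differences. The expected sum of regrets is thus at most

$$2\big(W(t)-W(2t)\big)+2\gamma+6\gamma t\le\frac3K+4\cdot2^K\gamma.\qquad∎$$

**Proof of Theorem 2.** Let $\overline{\mathcal F}_i$ be the closure of $\mathcal F_i$ in the product space $\{0,1\}^{\mathcal Z}$. It is compact and metrizable. We first allow outputs in these closures.

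A seedless algorithm then assigns a probability measure on $\overline{\mathcal F}_i$ to each element of the countable set $\mathcal Z^m$. With the product of the weak topologies, the set $\mathcal A$ of pairs of such algorithms is compact and metrizable.

Fix $D$, and let $p_i(z)$ be the probability that the output of player $i$ satisfies $z$. By dominated convergence, $A\mapsto p_i$ is continuous from $\mathcal A$ to $L^1(D)$. Moreover,

$$\operatorname{Reg}_i(A;D)=\sup_{f\in\mathcal F_i}\mathbb E_D\big[(f-p_i)(1-p_{3-i}/2)\big]\tag{5}$$

is $1$-Lipschitz in each of $p_1,p_2\in L^1(D)$. Hence $R(A,D)=\operatorname{Reg}_1(A;D)+\operatorname{Reg}_2(A;D)$ is continuous in $A$.

The minimax theorem [11] permits exchanging a minimum over a compact convex set with a supremum over a convex set, for a function that is affine in both variables and continuous in the first. Apply it to probability measures $\nu$ on $\mathcal A$ and finitely supported priors $\mu$. By Lemma 2,

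$$\min_\nu\sup_D\mathbb E_{A\sim\nu}R(A,D)=\sup_\mu\min_A\mathbb E_{D\sim\mu}R(A,D)\le\frac3K+C2^K\sqrt{d/m}.$$

Let the seed be a pair of algorithms drawn from a minimizing $\nu$.

It remains to return predictors in $\mathcal H_i$. Having obtained $f\in\overline{\mathcal F}_i$, player $i$ draws $m$ fresh examples and outputs some $h\in\mathcal H_i$ for which $f_h$ agrees with $f$ on them. Such an $h$ exists by the definition of the closure. The class $\{|f-f'|:f'\in\mathcal F_i\}$ has the same VC dimension as $\mathcal F_i$, so (1) gives

$$\mathbb E\|f-f_h\|_{L^1(D)}\le C\sqrt{d/m}.$$

This holds for every value of the seed. By (5), the regrets increase by $O(\sqrt{d/m})$. Taking $K=\lceil6/\epsilon\rceil$ and $m=\lceil Cd4^K/\epsilon^2\rceil$ completes the proof. ∎

## B Omitted proofs from Section 4

**Proof of Lemma 3.**

*Step 1: Payoffs and symmetry.* Frullani's integral gives

$$L(\rho)=\int_0^\infty e^{-s\rho}\,\frac{e^{-s\tau}-e^{-s}}s\,ds.$$

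Thus $L$ is convex and decreasing on $[0,\infty)$, with $0\le L\le L(0)=k$. In particular, the density of $s$ in Example 1 integrates to one.

For a contested user, $\mathbb E\,\xi(\theta)=0$ and

$$\mathbb E\,\xi(\theta)\xi(\theta')=\tfrac12\mathbb E\,e^{-s\rho(\theta,\theta')}=\frac{L(\rho(\theta,\theta'))}{2k}.$$

Each player satisfies him with probability $1/2$, and both do so with probability $1/4-L/(8k)$. Each therefore earns $3/8+L/(16k)$ from him.

For a captive user, $\mathbb E_\beta\cos(\theta_c-\beta)=\frac12\cos(\theta_c-\varphi_c)$. Since $\rho(\theta,\varphi)=1-\frac1n\sum_c\cos(\theta_c-\varphi_c)$, he is satisfied with probability $3/4-\rho(\theta,\varphi)/4$. Weighting the two contributions by $1/4$ and $3/8$ proves (2).

The group acts on the vectors $x(\theta)$ by orthogonal maps, so it preserves the law of contested users. It maps captive users with parameter $\varphi$ to captive users with parameter $g\varphi$. Hence $gP_\varphi=P_{g\varphi}$.

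*Step 2: A blind player often misses the center.* Let $\psi=(2\pi/M,\dots,2\pi/M)$. The densities of the captive angle $\beta$ under $P_0$ and $P_\psi$ differ pointwise by at most $1/M$. Consequently,

$$\mathrm{TV}(P_0^m,P_\psi^m)\le m\pi/M\le1/2.$$

Let $B_\varphi=\{\theta:\rho(\theta,\varphi)<4\tau\}$. In the embedding $x$, this is an open ball of radius $2/M$. Since $\|x(0)-x(\psi)\|=2\sin(\pi/M)\ge4/M$, the sets $B_0$ and $B_\psi$ are disjoint.

Let $p$ be the probability that player 1 outputs a point of $B_0$ when both samples come from $P_0$. If her sample alone comes from $P_\psi$, blindness implies that she outputs a point of $B_\psi$ with probability $p$. Under $P_0$, that event has probability at most $1-p$. Thus $p\le1-p+1/2$, so $p\le3/4$.

*Step 3: The errors are nearly orthogonal.* Signed permutations preserve $P_0$. By blindness, the joint output law is unchanged if we apply an independent uniform signed permutation $g$ to the first output alone. We may therefore average $\Gamma$ over $g$.

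Fix outputs $\theta,\theta'\in\Omega$. Write $\rho_1=\rho(\theta,0)$, $\rho_2=\rho(\theta',0)$ and $a=\rho_1+\rho_2$. The cosine difference formula gives $\rho(g\theta,\theta')=a-E_1-E_2$, where

$$E_1=\frac1n\sum_c(1-\cos(g\theta)_c)(1-\cos\theta'_c),\qquad E_2=\frac1n\sum_c\sin(g\theta)_c\sin\theta'_c.$$

We have $E_1\ge0$ and $\mathbb E_gE_1=\rho_1\rho_2\le a^2/4$. Independence of the signs and the inequality $\sin^2\beta\le2(1-\cos\beta)$ give $\mathbb E_gE_2^2\le4\rho_1\rho_2/n\le a^2/n$.

For $a>0$, apply the Markov and Chebyshev inequalities with threshold $a/8$. They show that $\rho(g\theta,\theta')\ge3a/4$ except with probability at most $2a+64/n$. For $a=0$ this is immediate. Hence

$$\mathbb E_gL(\rho(g\theta,\theta'))\le L(3a/4)+k(2a+64/n).$$

*Step 4: The gain from deviating.* By (2) and the convexity of $L$,

$$\begin{aligned}
64k\,\mathbb E_g\Gamma(g\theta,\theta')&=L(\rho_1)+L(\rho_2)-2\mathbb E_gL(\rho(g\theta,\theta'))+6ka\\
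&\ge2L(a/2)-2L(3a/4)+2ka-\frac{128k}n\\
&\ge2\ln\frac{3a+4\tau}{2a+4\tau}-\frac1{16}.
\end{aligned}$$

The last line uses $2\ln\frac{1+3a/4}{1+a/2}\le a/2\le2ka$. The remaining logarithmic term is nonnegative. If $\theta\notin B_0$, then $a\ge4\tau$ and this term is at least $2\ln(4/3)>1/2$.

If one output is the zero function, that player gains at least $9/32$ from her captive users by switching to $f_i^*$. The other player's gain is nonnegative, because the point $0$ maximizes her payoff when she is alone. In this case $64k\Gamma\ge18k>1/2$.

Combining the cases gives $64k\,\mathbb E\Gamma\ge(1-p)/2-1/16\ge1/16$. ∎

The proof of Lemma 4 uses two claims, proved in Appendix C. The first supplies paths that are determined by their endpoints, although their past and future are almost uncorrelated.

**Claim 1.** *Let $G$ be a finite group, $\ell\ge2$ an integer and $\lambda>0$. There are a finite set $V$ and a distribution over sequences $a=((v_j,g_j))_{j\in[\ell]}$ in $V\times G$, whose support elements we call paths, such that:*

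- *(Rigidity) If paths $a,a'$ have $v_j=v'_j$ and $v_l=v'_l$ with $j\le l$, then $v_s=v'_s$ and $g_s^{-1}g'_s$ is constant for $j\le s\le l$.*
- *(Symmetry) For each $g\in G$, replacing every $g_j$ by $g_jg$ preserves the distribution.*
- *(Mixing) If $X$ depends only on the first $j$ entries and $Y$ only on the remaining entries, then $|\mathbb EXY-\mathbb EX\,\mathbb EY|\le\lambda\|X\|_2\|Y\|_2$.*

**Claim 2.** *For all positive integers $q,b$ and reals $\Lambda,\eta>0$, there is an $\ell$ with the following property. Let $X_{\mathbf j},Y_{\mathbf j}$ be vectors of norm at most $\Lambda$ in a real Hilbert space, indexed by $q$-tuples of distinct elements of $[\ell]$. Suppose that $\langle X_{\mathbf j},Y_{\mathbf j'}\rangle\ge c$ whenever $\max\mathbf j<\min\mathbf j'$. Then some $B\subseteq[\ell]$ of size $b$ satisfies $\langle X_{\mathbf j},Y_{\mathbf j'}\rangle\ge c-\eta$ whenever the $2q$ entries are distinct elements of $B$.*

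**Proof of Lemma 4.**

*Step 1: The classes.* For each $\ell\ge2$ and each $\lambda\in\{1,\frac12,\frac13,\dots\}$, apply Claim 1 and form a *component* $[\ell]\times V\times U$. We call its first coordinate the layer. Let $\mathcal X$ be the disjoint union of the components.

A path $a$ defines injections $e_j^a(u)=(j,v_j,g_ju)$. For $f\in F_i$, let $h_{a,f}(e_j^a(u))=f(u)$ for all $j,u$, and let $h_{a,f}$ vanish at all other points. The class $\mathcal H_i$ consists of all these predictors.

Let $a,a'$ be paths of the same component. Then $h_{a',f}\circ e_j^a$ equals $(g_j^{-1}g'_j)f$ if $v_j=v'_j$, and is zero otherwise. Predictors from other components vanish on the image of $e_j^a$. Rigidity therefore gives the following fact.

> $(*)$ For every path $a$ and every $h\in\mathcal H_i$, the function $h\circ e_j^a$ is one fixed member of $F_i$ on a possibly empty interval of layers, and is zero outside that interval.

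Suppose that $\mathcal H_i$ shatters a set with at least three points. Some predictor equals one on the whole set, so its points have the form $e_j^a(u)$ for a single path $a$. Choose two distinct points, with the smallest and the largest layer. By $(*)$, any predictor equal to one on both acts on the remaining points through a single member of $F_i$. The elements $u$ corresponding to the remaining points must then be distinct and shattered by $F_i$. Hence the VC dimension is at most $v+2$.

*Step 2: The protocol as an inner product.* Fix a protocol. It has finitely many transcripts $\kappa$. Given the seed and the samples, the probability of transcript $\kappa$ and outputs $h_1,h_2$ factors as

$$\alpha_1(\kappa,h_1\mid S_1,r)\,\alpha_2(\kappa,h_2\mid S_2,r).$$

Here $\alpha_i$ is the product of the conditional probabilities of player $i$'s messages and output, so $\sum_h\alpha_i(\kappa,h\mid S_i,r)\le1$.

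Fix a component. For a tuple of layers $\mathbf j=(j_0,\dots,j_m)$ and $f\in F_i^0$, define

$$p_{i,\mathbf j}(a,r,\kappa,f)=\mathbb E_{\mathbf u\sim P^m}\sum_{h:\,h\circ e^a_{j_0}=f}\alpha_i\big(\kappa,h\mid(e^a_{j_s}(u_s))_{s=1}^m,r\big).$$

We suppress the constant label and tolerance. The layers $j_1,\dots,j_m$ carry the sample, and the output is read in layer $j_0$. Set

$$X_{\mathbf j}=p_{1,\mathbf j},\qquad Y_{\mathbf j'}(a,r,\kappa,f)=\sum_{f'\in F_2^0}\Gamma(f,f')\,p_{2,\mathbf j'}(a,r,\kappa,f'),$$

with inner product $\langle X,Y\rangle=\mathbb E_{a,r}\sum_{\kappa,f}XY$. Then $\langle X_{\mathbf j},Y_{\mathbf j'}\rangle$ is the expectation of $\Gamma(h_1\circ e^a_{j_0},h_2\circ e^a_{j'_0})$ when the two samples are placed in the specified layers.

These vectors have norm at most some $\Lambda$ that depends only on $\Gamma$, the template and the number of transcripts. In particular, $\Lambda$ does not depend on the component. Choose $\lambda$ with $\lambda\Lambda^2\le\eta/3$.

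*Step 3: Separated samples give a blind rule.* Suppose that $\max\mathbf j<\min\mathbf j'$. Each of $X_{\mathbf j},Y_{\mathbf j'}$ depends on the path only through the layers in its tuple. Apply mixing for each $(r,\kappa,f)$, followed by Cauchy–Schwarz. This shows that evaluating $Y_{\mathbf j'}$ on an independent path $a'$ changes the inner product by at most $\lambda\Lambda^2$.

The resulting quantity is the expectation of $\Gamma$ under the following rule. Embed $\mathbf u$ using $a$ and $\mathbf u'$ using $a'$, run the protocol, and return $(h_1\circ e^a_{j_0},h_2\circ e^{a'}_{j'_0})$.

This rule is blind. Indeed, let $ag$ be the path obtained by replacing every $g_j$ by $g_jg$. Then

$$e_j^a(gu)=e_j^{ag}(u),\qquad h\circ e_j^a=g\,(h\circ e_j^{ag}).$$

By symmetry, $ag$ has the law of $a$. Since $a$ and $a'$ are independent, we may make this substitution separately for each player. It follows that

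$$\langle X_{\mathbf j},Y_{\mathbf j'}\rangle\ge c-\eta/3.$$

*Step 4: Independent identically distributed samples.* Choose a large $b$. Take $\ell$ from Claim 2 with $q=m+1$ and error $\eta/3$, and use the component $(\ell,\lambda)$. We obtain a set $B$ of $b$ layers on which all inner products with distinct entries are at least $c-2\eta/3$.

Draw the $2m$ sample layers and $j_0$ independently and uniformly from $B$. Let $j'_0$ be the cyclic successor of $j_0$ in $B$. All $2m+2$ layers are distinct except with probability $O(m^2/b)$.

The layer $j_0$ is independent of the path and of the run of the protocol. By $(*)$, the functions $h_2\circ e^a_{j'_0}$ and $h_2\circ e^a_{j_0}$ differ for at most two values of $j_0$. Hence

$$\mathbb E\,\Gamma(h_1\circ e^a_{j_0},h_2\circ e^a_{j_0})\ge c-\frac{2\eta}3-O\Big(\frac{m^2(\|\Gamma\|_\infty+|c|)}b\Big).$$

For sufficiently large $b$, this is at least $c-\eta$. Fix a path $a$ for which the conditional expectation is at least $c-\eta$, and take the injections $e_j^a$ with $j\in B$. This proves item 3. Item 1 follows from $(*)$, and item 2 is witnessed by $h_{a,f}$. ∎

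**Proof of Theorem 3.** Apply Lemma 4 to Example 1. The resulting game depends only on $m$ and has pseudo-dimension $O(\log^2m)$. Given a protocol, use $P$ and $\Gamma$ from Lemma 3, with $c=1/(1024k)$ and $k=\ln(98m^2)$.

By item 2, there are predictors $h_i^*$ with $h_i^*\circ e_j=f_i^*$ for all $j$. By (3) and item 3, the two expected gains from deviating to these predictors sum to at least $1/(1024k)-\eta$. For small enough $\eta$, one of them is at least $1/(2100k)$. ∎

**Proof of Corollary 1.** Theorem 2 gives accuracy $O(1/\log(m/d))$, which is $O(1/\log m)$ for $d\le\sqrt m$. A profile of learning algorithms is a protocol without messages, and its regret is at least the gain from any fixed deviation. Theorem 3 therefore gives the lower bound. ∎

**Proof of Proposition 1.** Take three instances $x_1,x_2,x_3$, all with label $1$ and tolerance $1/2$. Player $i$ chooses between the indicators of $x_i$ and $x_3$. For $a\in[0,3/2]$, give the instances probabilities $\frac25(a,\frac32-a,1)$.

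Fix the most likely value of the seed. Let $p(a)$ and $q(a)$ be the probabilities that players 1 and 2 choose $x_3$. Both are polynomials in $a$. The advantages of choosing $x_3$ are, respectively,

$$\tfrac25\big(1-a-\tfrac q2\big)\qquad\text{and}\qquad\tfrac25\big(a-\tfrac12-\tfrac p2\big).$$

By exchanging the players and replacing $a$ with $3/2-a$ if necessary, assume that $p\ge q$ at $a=3/4$.

If $p-q\ge-1/2$ at $a=3/2$, the regrets there sum to at least $(p+1-q)/5\ge1/10$. Otherwise, by continuity, $q=p+1/2$ at some $a\ge3/4$. There the first advantage is at most $-p/5$, and the second is at least $(1/2-p)/5$. The regrets then sum to at least

$$\frac{p^2+(1/2-p)^2}5\ge\frac1{40}.$$

The fixed seed value has probability at least $1/K$, and regrets are nonnegative at all other values. Some player thus has expected regret at least $1/(80K)$. ∎

**Proof of Proposition 2.** Use the template in which $U$ has two points, each class consists of the two singletons, and $G$ exchanges the points. Let $P$ be uniform. Set $\Gamma=0$ if the outputs are different singletons, and $\Gamma=1$ otherwise. Under a blind rule, exchanging the points in the first output preserves the joint law, so $\mathbb E\Gamma\ge1/2$. Apply Lemma 4, which gives classes of dimension at most $3$.

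Suppose that $(h_1,h_2)$ is a $\frac1{40}$-PNE under the resulting $D$. Let $\delta_i$ be the fraction of indices $j$ with $h_i\circ e_j=0$. By items 1 and 2, player $i$ can gain at least $\delta_i/4$ by covering these copies as well. Hence $\delta_i\le1/10$.

If the players used the same singleton, player 1 would earn at most $1/4+\delta_2/4\le11/40$, whereas she could earn $1/2$ by switching. They therefore use different singletons, and the average of $\Gamma$ over $j$ is at most $1/5$.

If the protocol outputs a $\frac1{40}$-PNE with probability $p$, item 3 gives $1/2-\eta\le p/5+1-p$. For small $\eta$, this forces $p<2/3$. ∎

## C Additional claims and proofs

**Proof of Claim 1.** We use the standard random construction of expanding Cayley graphs [2]. Let $V=\mathbb F_2^p$ and $T=\lceil4p/\lambda^2\rceil$. Choose independent uniform vectors $s_{j,\gamma,t}\in V$ for $j<\ell$, $\gamma\in G$ and $t\in[T]$. We require two properties:

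1. No nonempty set of at most $2\ell$ indices has vectors summing to zero.
2. For every $j,\gamma$ and every nontrivial character $\chi$ of $V$, the average $\beta_{j,\gamma}(\chi)=\frac1T\sum_t\chi(s_{j,\gamma,t})$ has absolute value at most $\lambda$.

The first fails with probability at most $(\ell|G|T+1)^{2\ell}2^{-p}$. By Hoeffding's inequality, the second fails with probability at most $2\ell|G|2^pe^{-2p}$. Both bounds tend to zero as $p$ grows, so we can fix vectors having both properties.

Draw $(v_1,g_1)$ uniformly. At step $j$, draw $(\gamma,t)$ uniformly and set

$$(v_{j+1},g_{j+1})=(v_j+s_{j,\gamma,t},\,\gamma g_j).$$

Every entry of the path is uniform, and symmetry follows from the uniformity of $g_1$. If two paths have the same $V$-coordinates at two layers, their steps between those layers have equal sums. By property 1, they use the same pairs $(\gamma,t)$ there. This proves rigidity.

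For mixing, expand a function on $V\times G$ as $\sum_\chi\chi(v)\psi_\chi(g)$. The transition operator of step $j$ replaces $\psi_\chi$ by

$$g\mapsto\frac1{|G|}\sum_\gamma\beta_{j,\gamma}(\chi)\,\psi_\chi(\gamma g).$$

For nontrivial $\chi$, this has norm at most $\lambda\|\psi_\chi\|_2$. For the trivial character, it is the mean of the original function. The operator thus has norm at most $\lambda$ on functions of mean zero.

By the Markov property, the covariance of $X$ and $Y$ equals that of $\mathbb E[X\mid v_j,g_j]$ and $\mathbb E[Y\mid v_{j+1},g_{j+1}]$. Conditional expectation and centering do not increase the $L^2$ norm, which proves mixing. ∎

**Proof of Claim 2.** Let $\zeta=\eta/(2q^2+1)$, and choose $J$ with $\zeta\big(\sum_{s\le J}1/s-1\big)>\pi\Lambda^2$.

A *pattern* specifies the relative order of the $2q$ distinct entries of $(\mathbf j,\mathbf j')$. Color each $2q$-subset of $[\ell]$ by its list of inner products, one for each pattern, rounded down to multiples of $\zeta$. The number of colors is bounded independently of $\ell$. For large $\ell$, Ramsey's theorem gives a monochromatic set of size $\max\{b,2q+J\}$. On this set, each pattern $w$ has a rounded value $c(w)$.

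Suppose that $w'$ is obtained from $w$ by exchanging two entries that are adjacent in the order, one from each tuple. We show that $|c(w)-c(w')|\le2\zeta$.

Fix the other $2q-2$ entries so that $J$ elements of the monochromatic set are available in the gap containing these two. Let $x_s$ be the vector $X_{\mathbf j}$ with its free entry at the $s$-th of these elements. Define $y_t$ from $Y_{\mathbf j'}$ in the same way. The pair $(x_s,y_t)$ has one of the two patterns when $s<t$, and the other when $s>t$.

If $|c(w)-c(w')|>2\zeta$, the differences $\langle x_s,y_t\rangle-\langle x_t,y_s\rangle$ for $s<t$ all have the same sign and absolute value at least $\zeta$. Therefore

$$\Big|\sum_{s\ne t}\frac{\langle x_s,y_t\rangle}{t-s}\Big|\ge\zeta\sum_{s<t}\frac1{t-s}=\zeta J\Big(\sum_{s\le J}\frac1s-1\Big)>\pi\Lambda^2J.$$

Hilbert's inequality [14] states that the matrix with entries $1/(t-s)$ and zero diagonal has operator norm at most $\pi$. Applied coordinatewise, together with Cauchy–Schwarz, it bounds the left side by $\pi\Lambda^2J$. This is a contradiction.

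At most $q^2$ such exchanges turn any pattern into one with $\max\mathbf j<\min\mathbf j'$, whose rounded value is at least $c-\zeta$. Every inner product with distinct entries in the monochromatic set is thus at least $c-\zeta-2q^2\zeta=c-\eta$. Any $b$ of its elements form the required set $B$. ∎
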